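# Forecasting rare exceedances with flexible models: a critical degree for the cost of thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability that a weather variable exceeds a high threshold can be learned from binary labels or from the continuous observations. In a Gaussian location model, Baggio and Muzy (2026) found that the second route multiplies the estimation error by a factor of order $p\ln(1/p)$, where $p$ is the event probability. We ask how flexible the fitted model may be before this law fails. For polynomial models of degree $D$ in $d$ covariates, we determine the relative efficiency of the two routes up to logarithmic factors, uniformly in $p$, $d$ and $D$. For the Brier score, one power of $p$ is gained if and only if $D=o(d+\ln(1/p))$. At fixed $d$, the power law disappears at a critical degree proportional to $\ln(1/p)$, beyond which the efficiency tends to an explicit constant. For the Peirce Skill Score, the efficiency is of order $p\ln(1/p)$ for every degree and dimension. More generally, for a user who acts when the forecast exceeds $c\le1/2$, flexibility moves the efficiency from about $p$ to about $c$. The Peirce score is the case $c=p$.

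## 1 Introduction

Warnings of strong wind or heavy rain rest on estimates of small conditional probabilities. A forecaster may train a classifier on past exceedances, or fit the conditional distribution of the variable and read off its tail. The choice matters most for rare events, because few positive labels are available.

The cost of dichotomizing a response has long been studied (Cohen, 1983; Fedorov et al., 2009). Suissa and Blais (1995) estimated exceedance risks from a regression on the continuous outcome, and Heritier and Ronchetti (2004) made this approach robust. Rauschenberger and Glaab (2023) considered dichotomized outcomes in high-dimensional prediction. For rare events, Owen (2007) related logistic regression to an exponential tilt of the covariate distribution. Wang (2020) showed that, in a fixed logistic model, precision is governed by the number of events rather than by the sample size.

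The closest work is that of Baggio and Muzy (2026), who compared the two approaches in a Gaussian location model inspired by Lerch et al. (2017). After factorizing the Fisher information and replacing the local prediction variances by constants, they obtained an error ratio proportional to $p\ln(1/p)$ (their Eq. 26). They found a corresponding gain of one power of $p$ in the logarithmic and Peirce scores. In these formulas, the fitted model enters only through unspecified constants.

Operational models are flexible, so it is natural to ask whether flexibility can change the power itself. We show that it can, and we determine how, using neither of these approximations. The main tools are the Christoffel function, which gives the prediction variance of a polynomial fit, and the method of Nevai (1979) for comparing Christoffel functions of two weights (see also Breuer et al., 2010).

Section 2 defines the models and scores, Section 3 states and interprets the results, and Section 4 concludes. The proofs are in the appendices.

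## 2 Statement of the problem

### 2.1 The Gaussian location model

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The training set consists of $N$ independent copies of
$$X\sim\mathcal N(0,I_d),\qquad Y=sX_1+\nu,$$
where $\nu\sim\mathcal N(0,\sigma^2)$ is independent of $X$ and $\sigma$ is known. The fitted models below are rotation invariant, so the direction of the signal is immaterial. We fix the noise-to-signal ratio $\eta=\sigma/s>0$ and, for $p\le0.1$, write
$$\rho=(1+\eta^2)^{-1/2},\qquad\tau=\eta\rho,\qquad z=\Phi^{-1}(1-p),\qquad L=\ln(1/p).$$
The threshold $Q_p=z\sqrt{s^2+\sigma^2}$ is exceeded with probability $p$. Given $X_1=x$, it is exceeded with probability $P=\Phi(\zeta)$, where $\zeta=(\rho x-z)/\tau$.

We also use the coordinate $y=(x-\rho z)/\tau$. Whenever $x$, $y$ and $\zeta$ appear together, they are related by
$$x=\frac{z+\tau\zeta}{\rho},\qquad y=\frac{\tau z+\zeta}{\rho},\qquad x^2+\zeta^2=z^2+y^2.\tag{1}$$
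A subscript $c$ marks the point where $P=c$. The point where $P=1/2$ is $x_*=z/\rho$, $y_*=\eta z$.

### 2.2 Modeling approaches

Let $\Pi_D$ be the space of polynomials of total degree at most $D\ge1$ in $d$ variables. Its dimension is $m=\binom{D+d}{d}$, and it contains the true index $f_0(X)=(\rho X_1-z)/\tau$. Both approaches issue a forecast $\widehat P=\Phi(\widehat f(X))$ with $\widehat f\in\Pi_D$.

- **Direct classification ($M_1$)** fits the labels $\mathbf 1\{Y\ge Q_p\}$ by probit maximum likelihood.
- **Distributional regression ($M_2$)** fits $(Y-Q_p)/\sigma$ by least squares.

Both are correctly specified and can issue exactly the same forecasts. A continuous observation carries unit Fisher information about the index, while a label carries
$$\iota(\zeta)=\frac{\phi(\zeta)^2}{\Phi(\zeta)(1-\Phi(\zeta))}.$$

### 2.3 Forecast verification

The *regret* of a forecast is its expected loss at a new observation minus that of the true probability. For the Brier score (BS) it is $\mathbb E_X(\widehat P-P)^2$. For the logarithmic score (LS) it is the mean Kullback–Leibler divergence between the two Bernoulli laws. For a user with cost–loss ratio $c$, who acts when $\widehat P>c$ (Richardson, 2000), it is
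$$\mathbb E_X\big[(P-c)(\mathbf 1\{P>c\}-\mathbf 1\{\widehat P>c\})\big].\tag{2}$$
The Peirce Skill Score (PSS), with warnings issued at the optimal level $p$, equals $\mathbb E_X[(P-p)\mathbf 1\{\widehat P>p\}]/(p(1-p))$. Its regret is therefore proportional to (2) with $c=p$.

For each criterion $S$, $N$ times the regret of $M_k$ converges in law as $N\to\infty$ (Appendix A). Let $\mathcal E_k^S$ be the mean of the limit. The *efficiency of thresholding* is
$$R_S=\mathcal E_2^S/\mathcal E_1^S,$$
the fraction of the sample that $M_2$ needs in order to match $M_1$.

The symbols $\lesssim$ and $\asymp$ hide constants depending only on $\eta$. We write $A\doteq B$ when $L^{-C}\lesssim A/B\lesssim L^C$ for some $C=C(\eta)$. **All three relations are uniform in $p$, $d$ and $D$.**

## 3 Theoretical analysis

### 3.1 Local rigidity of the fitted model

Define the *rigidity* $b(x)$ as the unique root in $(0,1)$ of
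$$\frac{x^2}{4}(1-b^2)+\frac{d}{2}\,\frac{1-b}{b}=D,\tag{3}$$
and set $\Psi(x)=\int_0^{|x|}b(\xi)\,\xi\,d\xi$. The rigidity increases with $|x|$ and $d$, and decreases with $D$.

Appendix C shows that the variance of the least-squares fit at $X_1=x$ grows like $\exp(x^2/2-\Psi(x))$. Where $b$ is near one, the model extrapolates from the bulk of the data at little cost. Where $b$ is near zero, the variance is inversely proportional to the local density of observations.

For a pair $(x,y)$, let $\beta\in(0,1)$ be the average of $b(\sqrt w)$ over $w$ between $y^2$ and $x^2$, with $\beta=b(x)$ if these coincide. By (1),
$$\Psi(x)-\Psi(y)=\tfrac12\beta\,(z^2-\zeta^2).\tag{4}$$

### 3.2 Deterministic predictions

**Result 1.** *Let $0<c\le1/2$ and evaluate $\beta$ at $(x_c,y_c)$. Then*
$$R_c\doteq p^{\beta}c^{1-\beta},\tag{5}$$
*where $L$ is replaced by $\ln(1/(pc))$ in the definition of $\doteq$. For the Peirce score, with no logarithmic loss,*
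$$R_{\rm PSS}\asymp p\ln(1/p)\qquad\text{for all }d,D\ge1.\tag{6}$$

At given $p$ and $c$, $\beta$ tends to one as $d\to\infty$ and to zero as $D\to\infty$. Both ends of (5) are therefore approached. Up to logarithmic factors, $c=p$ is the only level $c\le1/2$ at which the cost of thresholding is independent of the model.

### 3.3 Probabilistic predictions

Put $\ell=1+D/d$ and
$$B_1=\min_\zeta\{\Psi(y)+\tfrac12\zeta^2\},\quad B_2=\min_\zeta\{\Psi(x)+\zeta^2\},\quad B_3=\min_\zeta\{\Psi(x)+\tfrac12\zeta^2\}.$$
The *critical degree* is
$$D_*=\tfrac14(1+\eta^2)z^2\sim\tfrac12(1+\eta^2)\ln(1/p).$$

**Result 2.** *We have $\mathcal E_k^{\rm BS}\doteq m\,\ell^{-1/2}e^{-B_k}$ for $k=1,2$, and $R_{\rm LS}\doteq\ell^{-1/2}e^{-B_3}$. Hence*
$$R_{\rm BS}\doteq p^{\theta},\qquad\theta=2(B_2-B_1)/z^2\in(0,1).\tag{7}$$
*As $p\to0$, with $d$ and $D$ varying arbitrarily:*

1. *$R_{\rm BS}=p^{1+o(1)}$ if and only if $D=o(d+L)$.*
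2. *$R_{\rm BS}=p^{o(1)}$ if and only if $d=o(D)$ and $\liminf D/D_*\ge1$.*

Every intermediate exponent occurs. If $d/L\to\infty$ and $D/d\to a\in(0,\infty)$, then (3) gives $b\to1/(1+2a)$ uniformly for $|x|\lesssim z$. The minimizations become quadratic, and
$$\theta\to\frac{2+2\eta^2}{2+4a+\eta^2}-\frac{\eta^2}{2+2a+\eta^2}.$$

At the two extremes, the constants can also be identified.

**Result 3.** *Fix $d$.*

*(a) If $D$ is fixed and $p\to0$, then*
$$R_{\rm BS}\sim2\tau^2\,(4/\tau^2)^{D}\;p\ln(1/p).\tag{8}$$

*(b) Let $D\to\infty$ and $D/D_*\to\alpha\in[1,\infty]$, with $p$ fixed or varying. Then, for each fixed $c\in(0,1)$,*
$$R_{\rm BS}\to\frac{\tau}{2}A,\qquad R_c\to\tau\,\iota(\Phi^{-1}(c))\,A,\qquad A=\Big(\frac{\alpha-1}{\alpha-\tau^2}\Big)^{d-1/2},\tag{9}$$
*where $A=1$ if $\alpha=\infty$. If $\alpha>1$, then $\sqrt D\,R_{\rm LS}$ has a finite positive limit.*

Equation (8) confirms the law of Baggio and Muzy for a fixed polynomial model. It also shows that their constant is multiplied by $4/\tau^2>4$ with each additional degree. At the other extreme, for every fixed $p$,
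$$\lim_{D\to\infty}R_{\rm BS}=\frac{\eta}{2\sqrt{1+\eta^2}},$$
which does not depend on the rarity of the event.

### 3.4 Finite samples and arbitrary estimators

The preceding results let $N\to\infty$ first and concern unregularized fits. The loss of the power law depends on neither choice.

Suppose that $(Y-Q_p)/\sigma$ equals $f(X)$ plus independent standard normal noise, with $f$ unknown in
$$\mathcal C=\{f\in\Pi_D:\ \mathbb E(f-f_0)^2\le p^{1+\eta^2}\}.$$
Let $r_1$ and $r_2$ be the minimax expected Brier regrets over $\mathcal C$, among all procedures using $N$ labeled or $N$ continuous observations, respectively.

**Result 4.** *The event probability is $p(1+o(1))$ uniformly on $\mathcal C$. Fix $\varepsilon>0$. If $p$ is small enough, $D\ge(1+\varepsilon)D_*$ and $N\ge p^{-1-\eta^2-\varepsilon}$, then*
$$\frac{1}{CN}\le r_2\le r_1\le\frac{C\,m\ln N}{N},\qquad C=C(\eta,\varepsilon).\tag{10}$$

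If in addition $d$ is fixed, $D=O(L)$ and $N$ is polynomial in $1/p$, continuous observations improve the minimax regret by a factor of at most $O(L^{d+1})$. The condition on $N$ has a direct meaning: up to logarithms, $p^{1+\eta^2}$ is the frequency of situations in which the event is more likely than not.

### 3.5 Summary and interpretation

At fixed $d$, the efficiencies behave as follows.

| Criterion | Fixed $D$, $p\to0$ | $D/D_*\to\infty$ |
|---|---|---|
| Brier score | $\sim2\tau^2(4/\tau^2)^DpL$ | $\to\tau/2$ |
| Logarithmic score | $p^{1+o(1)}$ | order $D^{-1/2}$ |
| Warning at a fixed level $c$ | $p^{1+o(1)}$ | $\to\tau\,\iota(\Phi^{-1}(c))$ |
| Peirce Skill Score | order $pL$ | order $pL$ |

A rigid regression transfers information from ordinary weather to dangerous situations. A flexible one must learn each situation locally. Its Brier regret then comes mainly from situations where $P$ is far from both zero and one, and there a label retains a fixed fraction of the information. The critical degree is the first at which the oscillatory range $|x|\le2\sqrt D$ of the Hermite polynomials reaches these situations. It can be small: for $\eta=1$, $D_*\approx4.8$ at $p=10^{-3}$ and $D_*\approx11.3$ at $p=10^{-6}$.

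The Peirce score is protected by a symmetry. The information in continuous data has a Gaussian profile in $x$. Up to a factor of linear growth, the information in labels has the same profile in $y$. The Peirce decision boundary satisfies $y_p=-x_p$, so both models extrapolate over the same standardized distance, and flexibility inflates their variances by comparable factors.

## 4 Conclusions

In the Gaussian location model, the cost of thresholding depends jointly on event rarity, model flexibility and the verification criterion. The gain of one power of $p$ holds for the Peirce score at every degree and dimension. For the Brier score, it holds exactly when the degree is small compared with $d+\ln(1/p)$. An advantage measured with one score therefore need not describe the advantage under another.

These conclusions are proved for a linear true signal, independent Gaussian data and polynomial models. They suggest that many covariates and a low effective degree may explain why the network experiments of Baggio and Muzy agree with the fixed-model law. We have not proved this for networks.

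## Appendix A: Computation of the asymptotic regrets

Least squares and probit maximum likelihood are asymptotically normal, with inverse-information covariance, when the model is correct and the regressors have a finite nonsingular second-moment matrix (Newey and McFadden, 1994). Thus $\sqrt N(\widehat f_k-f_0)$ converges in law to $\Delta_k=\sum_i\xi_ie_i$. Here the $\xi_i$ are independent standard normals, and $(e_i)$ is an orthonormal basis of $\Pi_D$ for the inner product $\mathbb E[\iota(\zeta)fg]$ if $k=1$, or $\mathbb E[fg]$ if $k=2$.

Write $X'=(X_2,\dots,X_d)$. If $\epsilon\to0$ and $\Delta_\epsilon\to\Delta$ in $\Pi_D$, the Brier, logarithmic and cost–loss regrets of $f_0+\epsilon\Delta_\epsilon$, divided by $\epsilon^2$, tend respectively to
$$\mathbb E[\phi(\zeta)^2\Delta^2],\qquad\tfrac12\mathbb E[\iota(\zeta)\Delta^2],\qquad\tfrac\eta2\phi(\zeta_c)\phi(x_c)\,\mathbb E[\Delta(x_c,X')^2].\tag{A1}$$
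The first two limits follow by dominated convergence, since $\Phi'$ and $(\ln\Phi)''$ are bounded.

For the third, restrict $X$ to the cube of half-width $\ln(1/\epsilon)$, whose complement has probability $o(\epsilon^2)$. On this cube, $\epsilon\Delta_\epsilon$ and its gradient tend uniformly to zero. For each $X'$, the fitted index therefore crosses $\zeta_c$ once, at a point $x_c+\epsilon w$ with $|w|\le2\eta|\Delta_\epsilon(x_c,X')|$ and $w\to-\eta\Delta(x_c,X')$. The decisions differ between $x_c$ and this point, where $|P-c|\sim\phi(\zeta_c)|x-x_c|/\eta$. Integration and dominated convergence give the limit.

By the extended continuous mapping theorem, $\mathcal E_k^S$ is the mean of the corresponding expression in (A1) at $\Delta=\Delta_k$. In particular, $\mathcal E_1^{\rm LS}=m/2$.

Let $h_j$ be the orthonormal polynomials for $\phi$, and put $K_n(x,t)=\sum_{j\le n}h_j(x)h_j(t)$ and $K_n(x)=K_n(x,x)$. By Mills' ratio, $\lambda=\iota/\phi$ satisfies $\lambda(\zeta)\asymp1+|\zeta|$, and $\lambda(\zeta)\sim|\zeta|$ at infinity. By (1),
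$$\iota(\zeta)\phi(x)\,dx=\tau\phi(z)\,\Lambda(y)\phi(y)\,dy,\qquad\Lambda(t)=\lambda(\rho(t-y_*)).$$
The analogue of $K_n$ for the weight $\Lambda\phi$ is
$$\widetilde K_n(y)=\max_{\deg q\le n}\frac{q(y)^2}{\int q^2\Lambda\phi}.$$

Expand the elements of $\Pi_D$ in products of Hermite polynomials of $X'$. This splits $\Pi_D$ into subspaces that are orthogonal for both inner products. Let $a_n$ be the number of such products of degree $D-n$, so that $a_D=1$ and $\sum_na_n(n+1)=m$. Set
$$V=\sum_{n=0}^Da_nK_n,\qquad\widetilde V=\sum_{n=0}^Da_n\widetilde K_n.$$
Then $\mathbb E\Delta_2(x,X')^2=V(x)$ and $\mathbb E\Delta_1(x,X')^2=\widetilde V(y)/(\tau\phi(z))$. Consequently,
$$\mathcal E_2^{\rm BS}=\eta\!\int\!\phi(\zeta)^2(V\phi)(x)\,d\zeta,\qquad\mathcal E_1^{\rm BS}=\frac1\rho\!\int\!\phi(\zeta)(\widetilde V\phi)(y)\,d\zeta,\tag{A2}$$
$$R_{\rm LS}=\frac\eta m\!\int\!\iota(\zeta)(V\phi)(x)\,d\zeta,\qquad R_c=\tau\phi(z)\frac{V(x_c)}{\widetilde V(y_c)}=\tau\phi(\zeta_c)\frac{(V\phi)(x_c)}{(\widetilde V\phi)(y_c)}.\tag{A3}$$

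## Appendix B: One-dimensional kernels

### B1 The Gaussian weight

We use the classical identities (Szegő, 1975) $xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$ and $h_j'=\sqrt j\,h_{j-1}$, together with the Christoffel–Darboux and Mehler formulas
$$(t-x)K_n(x,t)=\sqrt{n+1}\,[h_{n+1}(t)h_n(x)-h_n(t)h_{n+1}(x)],\tag{B1}$$
$$\sum_{j\ge0}t^jh_j(x)^2=(1-t^2)^{-1/2}e^{tx^2/(1+t)},\qquad0<t<1.\tag{B2}$$
Norms are taken in $L^2(\phi)$. The recurrence gives
$$\|tq(t)\|\le2\sqrt{n+1}\,\|q\|\qquad\text{if }\deg q\le n.\tag{B3}$$

Put $k_n=K_n\phi$, $H_n=h_n^2+h_{n+1}^2$ and $\delta_n(x)=1-|x|/(2\sqrt{n+1})$.

**Lemma 1.** *We have $k_n\lesssim\sqrt{n+1}$ everywhere. Where $\delta_n>0$,*
$$K_n\ge\delta_n(n+1)H_n,\qquad k_n\gtrsim\delta_n\sqrt{n+1}.$$
*If $n\to\infty$ and $x^2/(4n)\to v<\infty$, then $k_n(x)/\sqrt n\to\pi^{-1}\sqrt{(1-v)_+}$.*

*Proof.* The upper bound is (B2) with $t=e^{-1/(n+1)}$. The identities above also give
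$$K_n=(n+1)H_n-x\sqrt{n+1}\,h_nh_{n+1},\qquad k_n'=-\sqrt{n+1}\,h_nh_{n+1}\phi.$$
Since $2|h_nh_{n+1}|\le H_n$, we obtain the bound on $K_n$ and
$$|(\ln k_n)'|\le(2\sqrt{n+1}-|x|)^{-1}.\tag{B4}$$
Integration gives $k_n(x)\ge\delta_n(x)k_n(0)$. Moreover, $K_n(0)=(n+1)\binom{2j}{j}4^{-j}\asymp\sqrt{n+1}$, where $j=\lceil n/2\rceil$.

The function $k_n/(n+1)$ is the mean eigenvalue density of the Gaussian unitary ensemble. By Wigner's theorem (Anderson et al., 2010), $n^{-1/2}k_n(\sqrt n\,\xi)\,d\xi$ converges weakly to $(2\pi)^{-1}\sqrt{(4-\xi^2)_+}\,d\xi$. These densities are uniformly bounded and, by (B4), equicontinuous on compact subsets of $(-2,2)$. This proves the limit for $v<1$. For $v\ge1$, use $k_n\le k_{\lceil(1+\epsilon)vn\rceil}$ and let $\epsilon\to0$. ∎

### B2 The weight induced by thresholding

**Lemma 2.**

1. *For all $n$ and $y$, $\;K_n(y)/(z+|y|)\lesssim\widetilde K_n(y)\lesssim K_n(y)$.*
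2. *If $\zeta$ is fixed, $n\to\infty$ and $\limsup y^2/(4n)<1$, then $\widetilde K_n(y)/K_n(y)\to1/\lambda(\zeta)$.*
3. *For all $n$ and $-z\le y\le0$, $\;\widetilde K_n(y)\asymp K_n(y)/z$.*

*Proof.* Following Nevai (1979), consider the probability measure $\omega(dt)=K_n(y,t)^2\phi(t)\,dt/K_n(y)$. We have
$$\Big(\int\Lambda\,d\omega\Big)^{-1}\le\frac{\widetilde K_n(y)}{K_n(y)}\le\int\Lambda^{-1}d\omega.\tag{B5}$$
The left inequality follows by taking $q=K_n(y,\cdot)$. The right one is Cauchy–Schwarz applied to $q(y)=\int qK_n(y,\cdot)\phi$. By (B1) and Lemma 1, when $\delta_n(y)>0$,
$$\int(t-y)^2d\omega=\frac{(n+1)H_n(y)}{K_n(y)}\le\frac1{\delta_n(y)}.\tag{B6}$$

*Part 1.* If $|y|\le\sqrt{n+1}$, then (B6) gives $\int|t|\,d\omega\le|y|+\sqrt2$. Otherwise (B3) gives $\int|t|\,d\omega\le2|y|$. Now apply (B5) with $1\lesssim\Lambda(t)\lesssim z+|t|$.

*Part 2.* By (B1) and Lemma 1, the density of $\omega$ is at most $H_n(t)\phi(t)/[\delta_n(y)(t-y)^2]$. This is $O(n^{-1/2})$ on each set $\epsilon\le|t-y|\le1/\epsilon$. Together with (B6), it follows that $t-y\to0$ in $\omega$-probability, with bounded second moment. Since $\Lambda(t)=\lambda(\zeta+\rho(t-y))$ grows linearly and is bounded below, both sides of (B5) tend to $1/\lambda(\zeta)$.

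*Part 3.* The lower bound follows from Part 1. For the upper bound, note that $\Lambda\gtrsim z$ on $\{t\le y_*/2\}$, and distinguish three cases.

If $n+1\le y_*^2/32$, then (B3) and Chebyshev's inequality place at least half of the mass of $q^2\phi$ in $\{|t|\le y_*/2\}$. Thus $\int q^2\Lambda\phi\gtrsim z\|q\|^2\ge z\,q(y)^2/K_n(y)$.

If $n+1\ge z^2$, then (B6) gives $\omega(t>y_*/2)\le8/y_*^2$. Hence $\int\Lambda^{-1}d\omega\lesssim1/z$.

In the remaining case, $n+1\asymp z^2$. Put $r(t)=(t-y_*)q(t)$. By Cauchy–Schwarz and (B3),
$$\|r\|^4\le\int|t-y_*|q^2\phi\cdot\int|t-y_*|r^2\phi\lesssim z\,\|r\|^2\int q^2\Lambda\phi.$$
Since $\|r\|^2\ge r(y)^2/K_{n+1}(y)$ and $|y-y_*|\ge\eta z$, we get $\int q^2\Lambda\phi\gtrsim z\,q(y)^2/K_{n+1}(y)$. Finally, the recurrence gives $h_{n+1}(y)^2\le\frac{y^2+n}{n+1}K_n(y)$, so $K_{n+1}(y)\lesssim K_n(y)$. ∎

## Appendix C: The variance profile in arbitrary dimension

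**Lemma 3.** *For all $d,D\ge1$ and all $x$,*
$$(1+x^2)^{-2}\lesssim\frac{(V\phi)(x)}{m\,\ell^{-1/2}e^{-\Psi(x)}}\lesssim(1+x^2)^2.$$

*Proof.* By symmetry and continuity, assume $x>0$. Write $V/m=\sum_{j=0}^D\pi_jh_j^2$, where $\pi_j$ is the fraction of the monomials of $\Pi_D$ having degree $j$ in $X_1$. The $\pi_j$ are nonincreasing, $\pi_0=1/\ell$ and $\sum_jj\pi_j=D/(d+1)$. Counting monomials gives
$$S_j:=\sum_{i\ge j}\pi_i=\prod_{i<j}\frac{D-i}{D+d-i},\qquad S_j/\ell\le\pi_j\le S_j.$$
Let $T(w)=\int_0^w\ln(1+d/(D-t))\,dt$. Then $-\ln S_j=\sum_{i<j}T'(i)$. Since $T'$ increases,
$$T'(0)+T(j-1)\le-\ln S_j\le T(j),\qquad1\le j\le D.\tag{C1}$$

With $b=b(x)$, put $u=\ln\frac{1+b}{1-b}$ and $w=x^2(1-b^2)/4$. Equation (3) says that $T'(w)=u$, so $w$ maximizes $tu-T(t)$ on $[0,D]$. Moreover,
$$G(x):=\tfrac12x^2-\Psi(x)=\tfrac12(1-b)x^2+wu-T(w),\tag{C2}$$
because both sides vanish at zero and have derivative $(1-b)x$.

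*Upper bound.* By (C1), $\pi_je^{ju}\le e^{u-T'(0)}e^{wu-T(w)}$ for $j\ge1$. This also holds for $j=0$, since both factors are at least one.

If $w\le D/2$, then $e^{u-T'(0)}\le D/(D-w)\le2$. Otherwise $w\ge1/2$ and $e^u\le x^2/w\le2x^2$. Now apply (B2) with $t=e^{-u}$, for which $t/(1+t)=(1-b)/2$. Since $u\ge T'(0)$, we have $(1-t^2)^{-1}\le\ell$, and so
$$V(x)/m\le2(1+x^2)\sqrt\ell\,e^{G(x)}.\tag{C3}$$

*Lower bound.* The ratios $r_i=\sqrt i\,h_i/h_{i-1}$ satisfy $r_1=x$ and $r_{i+1}=x-i/r_i$. By induction, $r_i\ge(x+\sqrt{x^2-4i})/2$ for $i\le x^2/4$. For $j=\lfloor w\rfloor$, this gives
$$\ln h_j(x)^2\ge\sum_{i=1}^jU(i),\qquad U(t)=\ln\frac{(x+\sqrt{x^2-4t})^2}{4t}.$$
The function $U$ is nonnegative and decreasing on $(0,x^2/4]$, and $U(t)\le\ln((1+x^2)/t)$. The sum is therefore at least $\int_0^wU-1-\ln(1+x^2)$. Direct integration gives $\int_0^wU=wu+(1-b)x^2/2$. Since $\pi_j\ge e^{-T(w)}/\ell$,
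$$V(x)/m\ge\frac{e^{G(x)}}{e\,\ell\,(1+x^2)}.\tag{C4}$$
Bounds (C3) and (C4) prove the lemma when $\ell\le4(1+x^2)$.

*The case $\ell>4(1+x^2)$.* Here $D\ge\ell-1\ge x^2$, so (3) gives $b\le1/\ell$ and $\Psi(x)\le1$. It suffices to show that $V\phi\asymp m/\sqrt\ell$.

Lemma 1 and the inequality $\sqrt{n+1}\le\sum_{j\le n}(j+1)^{-1/2}$ give
$$V\phi/m\lesssim\sum_j\pi_j(j+1)^{-1/2}\le3/\sqrt\ell,$$
where the sum is split at $j+1=\ell$ and $\pi_j\le1/\ell$ is used.

For the reverse bound, give $n$ the probability $a_n(n+1)/m$. Then $\mathbb E[1/(n+1)]=1/\ell$ and $\mathbb E[n+1]=\sum_j(2j+1)\pi_j\le2\ell$. By Markov's inequality, $\ell/4\le n+1\le8\ell$ with probability at least $1/2$. For these $n$ we have $\delta_n(x)\ge1/2$, so Lemma 1 yields $V\phi/m=\mathbb E[k_n/(n+1)]\gtrsim\ell^{-1/2}$. ∎

## Appendix D: Relative performance of the two approaches

### D1 Proof of Result 1

By (A3), Lemma 2(1), Lemma 3 and (4),
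$$R_c\doteq\phi(\zeta_c)\,e^{\Psi(y_c)-\Psi(x_c)}=\phi(z)^\beta\phi(\zeta_c)^{1-\beta}.$$
Mills' ratio gives (5).

At $c=p$ we have $\zeta=-z$. By (1), $x_p=-y_p=\kappa z$ with $\kappa=(1-\tau)/\rho\in(0,1)$. Since $V$ is even, Lemma 2(3) gives $\widetilde V(y_p)\asymp V(x_p)/z$. Hence $R_{\rm PSS}\asymp z\phi(z)\asymp pL$. ∎

### D2 Proof of Result 2

Let $g_k(\zeta)$ be the function minimized in $B_k$, and $\zeta_k$ its minimizer. The function $\Psi$ is even and convex, with $|\Psi'(x)|\le|x|$. Therefore $\zeta_1\in[-\tau z,0]$ and $\zeta_2,\zeta_3\in[-z/\tau,0]$. Also, $g_k(\zeta)\ge B_k+(\zeta-\zeta_k)^2/2$ everywhere, and $g_k\le B_k+O(1)$ for $|\zeta-\zeta_k|\le1/z$.

Insert Lemmas 2(1) and 3 into (A2) and (A3). The error factors are bounded powers of $z+|\zeta|$, so these two bounds on $g_k$ give the stated estimates of $\mathcal E_k^{\rm BS}$ and $R_{\rm LS}$.

By (4), $2(g_2-g_1)=\beta z^2+(1-\beta)\zeta^2$. The difference $B_2-B_1$ is at least $(g_2-g_1)(\zeta_2)$ and at most $(g_2-g_1)(\zeta_1)$. At $\zeta_1$, both $x$ and $y$ lie in $[0,x_*]$, so $\beta\le b(x_*)$. Writing $\beta_2$ for the value at $\zeta_2$, we obtain
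$$\beta_2+(1-\beta_2)\frac{\zeta_2^2}{z^2}\le\theta\le1-\rho^2(1-b(x_*)).\tag{D1}$$
Thus $0<\theta<1$, and (7) follows from $e^{-z^2/2}\doteq p$.

*Statement 1.* If $\theta\to1$, then $b(x_*)\to1$ by (D1), and (3) gives $D=o(d+L)$.

Conversely, suppose $D=o(d+L)$. Equation (3) gives $1-b(\xi)\le D/(\xi^2/4+d/2)$, which tends to zero uniformly on $|\xi|\ge\epsilon z$ for each $\epsilon>0$. Hence $0\le G(x)=\int_0^{|x|}(1-b)\xi\,d\xi=o(z^2)$ for $|x|\lesssim z$. Since $g_2-g_1=z^2/2-G(x)+G(y)$, we get $\theta\to1$. With (1), the same estimate gives $B_3\sim z^2/2$ and, for fixed $c$, $\beta\to1$, as used in Section 3.5.

*Statement 2.* Suppose $d=o(D)$ and $\liminf D/D_*\ge1$. At $x_*$, equation (3) gives $D\le D_*(1-b^2)+d/(2b)$, which forces $b(x_*)\to0$. Then $\theta\le2\Psi(x_*)/z^2\le b(x_*)/\rho^2\to0$.

Conversely, suppose $\theta\to0$. By (D1), $\zeta_2=o(z)$, so the corresponding point $x_2$ satisfies $x_2\sim x_*$. The condition $g_2'(\zeta_2)=0$ reads $\eta\,b(x_2)x_2=-2\zeta_2$, whence $b(x_2)\to0$. Equation (3) at $x_2$ now gives $D/d\to\infty$ and $D\ge(1-o(1))D_*$. ∎

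### D3 Proof of Result 3

*(a)* We have $\Lambda(t)/(\tau z)\to1$, with domination by a multiple of $1+|t|$. The Gram matrices of fixed size therefore converge, and $\widetilde V\sim V/(\tau z)$ uniformly. Thus
$$R_{\rm BS}\sim\tau^2z\phi(z)\,\frac{\langle V(x)\rangle}{\langle V(y)\rangle},$$
where the brackets denote averages under the Gaussian law proportional to $\phi(\zeta)^2\phi(x)\,dx$. Under this law, $x$ and $y$ have fixed variances and means $2\rho z/(1+\rho^2)$ and $\tau\rho z/(1+\rho^2)$. As $V$ is a fixed polynomial of degree $2D$, the ratio of averages tends to $(2/\tau)^{2D}$. Finally, $z\phi(z)\sim2pL$.

*(b)* For fixed $\zeta$, we have $x^2/(4D)\to1/\alpha$ and $y^2/(4D)\to\tau^2/\alpha<1$. If $d\ge2$, then $a_n=\binom{D-n+d-2}{d-2}$. When $\xi^2/(4D)\to v\le1$, Lemma 1 and dominated convergence give
$$D^{1/2-d}(V\phi)(\xi)\to\frac1{\pi(d-2)!}\int_v^1(1-w)^{d-2}\sqrt{w-v}\,dw=C_d(1-v)^{d-1/2},$$
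with $C_d>0$. For $d=1$, the last expression follows directly from Lemma 1, with $C_1=1/\pi$.

The same limit holds for $(\widetilde V\phi)(y)$ with an extra factor $1/\lambda(\zeta)$. Indeed, Lemma 2(2) applies when $n/D\to w>v$, and Lemma 2(1) makes the terms with $w<v$ negligible.

Both $V\phi$ and $\widetilde V\phi$ are uniformly $O(D^{d-1/2})$, so we may pass to the limit in (A2):
$$R_{\rm BS}\to\eta\rho A\,\frac{\int\phi^2}{\int\Phi(1-\Phi)}=\tau A\,\frac{1/(2\sqrt\pi)}{1/\sqrt\pi}=\frac{\tau A}2.$$
The statements on $R_c$ and $R_{\rm LS}$ follow from (A3) and $m\sim D^d/d!$. ∎

## Appendix E: Proof of the finite-sample bounds

*Event probability.* For $f\in\mathcal C$, Chebyshev's inequality gives $|f-f_0|\le z^{-2}$ outside a set of probability at most $z^4p^{1+\eta^2}=o(p)$. Moreover, $\mathbb E\Phi(f_0\pm z^{-2})=\Phi(-z\pm\tau z^{-2})\sim p$. This proves the first claim of Result 4.

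*Upper bound.* Labels are functions of the continuous data, so $r_2\le r_1$. We use the following consequence of Györfi et al. (2002, Theorem 11.5). Suppose that the responses and candidate functions take values in $[0,1]$, that the class contains the regression function, and that its subgraphs have Vapnik–Chervonenkis dimension at most $v$. Then least squares has expected squared $L^2$ error at most $Cv\ln N/N$.

For the class $\{\Phi(f):f\in\mathcal C\}$, the subgraphs are defined by $f(X)-\Phi^{-1}(t)\ge0$. These functions of $(X,t)$ lie in a vector space of dimension $m+1$, so we may take $v=m+1$.

*Lower bound.* Let $n=\lceil(1+\varepsilon)D_*\rceil\le D$ and $g(x)=K_n(x_*,x)/\sqrt{K_n(x_*)}$, so that $\|g\|=1$. We have $\delta_n(x_*)\ge1-(1+\varepsilon)^{-1/2}$. By (B6), there is $a=a(\varepsilon)$ such that $J=[x_*-a,x_*+a]$ carries at least half of the mass of $g^2\phi$. On $J$, Lemma 1 gives, for small $p$,
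$$g^2\le K_n\le C\sqrt{n+1}/\phi(x_*+a)=p^{-1-\eta^2+o(1)}\le N.$$

The function $f_1=f_0+g(X_1)/\sqrt N$ belongs to $\mathcal C$. When $X_1\in J$, both $|f_0|$ and $|f_1|$ are at most $1+a/\eta$. Therefore
$$\mathbb E[\Phi(f_1)-\Phi(f_0)]^2\ge\frac{\phi(1+a/\eta)^2}{2N}.$$
The Kullback–Leibler divergence between the two laws of the continuous sample is $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's two-point argument then bounds $r_2$ below by one sixteenth of the displayed quantity, which proves (10). ∎
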